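# The Price of Calibrating on the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated Probability Estimation (CaPE) trains a model so that its output probabilities agree with the empirical frequencies in the training data. We ask how accurate a model that reaches this goal can be, whatever algorithm produces it. We work in the high-dimensional logistic model that was introduced to motivate CaPE. Calibration on the training set strictly increases the best achievable mean squared error, at every signal strength and every ratio of dimension to sample size. The increase is at most a factor of two, and this constant is sharp. For weak signals we compute the factor exactly. There is a sample size at which the optimal model explains half of the variance of the true probabilities, while no model calibrated on its training set improves on a constant prediction. For strongly overparametrized models we find a phase transition. If the squared correlation between the outcome and the true logit is at most 1/2, the constraint removes asymptotically all predictive skill. Otherwise an explicit fraction survives, always less than 13%. In both regimes we construct estimators that attain the bounds.

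## 1. Introduction

Suppose that a model announces a 70% chance of rain. We expect rain on 70% of the future days that receive this forecast. *Should it also have rained on 70% of such days in the training data?*

Liu et al. (2022) build this requirement into training. Their method, CaPE, bins the training predictions and moves each one toward the frequency of the event in its bin. They motivate it with a high-dimensional logistic model, in which gradient descent first improves the probability estimates and later collapses them to 0 and 1. They remark that calibration on training data need not carry over to new data, and their theory does not cover the calibration loss.

The requirement looks harmless, because the true probabilities satisfy it. Some models satisfy it by memorizing the outcomes, but one could hope that a good algorithm avoids these and loses nothing. We show that no algorithm does, and we measure the loss. Our contributions are as follows.

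- We prove that calibration on the training set always increases the optimal error, by a factor of at most two.
- We determine this factor for weak signals. It reaches two, at a dimension far below the threshold for memorization.
- We determine the fraction of predictive skill that survives in strongly overparametrized models. It has a phase transition in the signal strength, and we obtain its exact asymptotics below, at and above the critical point.
- We extend the last two lower bounds to approximate equilibria of CaPE.

## 2. Problem Formulation

The training set $\mathcal D$ consists of $n$ independent pairs $(x_i,y_i)$, with $x_i\sim\mathcal N(0,I_p)$, $y_i\in\{\pm1\}$ and
$$\mathbb P(y_i=1\mid x_i)=\sigma(\langle\theta^*,x_i\rangle),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
We let $p/n\to\kappa\in(0,\infty)$. Liu et al. fix a parameter of norm $\gamma>0$. A statement about all algorithms has to exclude those that know this parameter, so we draw $\theta^*\sim\mathcal N(0,\gamma^2I_p/p)$. Then $\|\theta^*\|\to\gamma$.

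An *estimator* is any sequence of measurable, possibly randomized maps from $\mathcal D$ to $\hat\theta\in\mathbb R^p$. It may use $\gamma$ and unlimited computation. Its prediction at $x$ is $\sigma(\langle\hat\theta,x\rangle)$.

Throughout, $Z$ and $G$ are standard Gaussians and $T(t)=2\sigma(t)-1=\tanh(t/2)$. The correlation between the outcome and the true logit is
$$\beta=\mathbb E[Z\,T(\gamma Z)]=2\gamma\,\mathbb E\sigma'(\gamma Z)=\sqrt{2/\pi}\int\sigma'(t)\,e^{-t^2/(2\gamma^2)}dt .$$
Thus $\beta^2$ increases with $\gamma$ from $0$ to $2/\pi$. It equals $1/2$ at $\gamma\approx3.37$.

## 3. Evaluation Metrics

**Accuracy.** As in Liu et al., we compare with the true probabilities at a fresh input:
$$\mathrm{MSE}(\theta)=\mathbb E_x\big(\sigma(\langle\theta,x\rangle)-\sigma(\langle\theta^*,x\rangle)\big)^2 .$$
The *risk* of an estimator is $\limsup_n\mathbb E\,\mathrm{MSE}(\hat\theta)$. The constant prediction $1/2$ has risk $R_0=\frac14\mathbb E\,T(\gamma Z)^2$. The *skill* of an estimator is $R_0$ minus its risk.

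**Calibration on the training set.** Write $h_i=\langle\theta,x_i\rangle$ for the training logits and $o_i=(1+y_i)/2$ for the 0–1 outcomes. The Kolmogorov–Smirnov error (Gupta et al., 2021) is
$$\mathrm{KS}(\theta)=\sup_t\Big|\frac1n\sum_{i=1}^n\mathbf 1\{h_i\le t\}\,(o_i-\sigma(h_i))\Big| .$$

**Definition 3.1.** An estimator is *train-calibrated* if $\mathrm{KS}(\hat\theta)\to0$ in probability.

This is a weak requirement. The expected calibration error with $B$ bins of equal size satisfies $\mathrm{KS}\le\mathrm{ECE}+1/B$, since a threshold splits at most one bin.

**Price and efficiency.** Let $R_{\rm opt}$ be the infimum of the risk over all estimators, and $R_{\rm cal}$ the infimum over train-calibrated ones. The *price* of the constraint is $R_{\rm cal}/R_{\rm opt}$. Its *efficiency* is the fraction of the attainable skill that survives:
$$\mathcal E=\frac{R_0-R_{\rm cal}}{R_0-R_{\rm opt}} .$$

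## 4. The Price of Training Calibration

**Theorem 4.1 (Informal).**

1. *For all $\kappa$ and $\gamma$, the price lies in $(1,2]$.*
2. *For weak signals, the price is $1+\min\{\tau,1/\tau\}$ and the efficiency is $(1-\tau^2)_+$, where $\tau=4p/(n\gamma^2)$.*
3. *For large $p/n$, the optimal skill is of order $n/p$. The best train-calibrated skill is of order $(n/p)^2$ if $\beta^2<1/2$, and of order $(n/p)^{5/3}$ if $\beta^2=1/2$. If $\beta^2>1/2$, it is an explicit fraction of the optimal skill, below 13%.*

Appendix A gives the precise statements, with all constants, and the proofs.

**The optimal model is underconfident on its training set.** It has learned from each training outcome, so its training predictions agree with those outcomes more often than their confidence suggests. We prove that this gap persists for every asymptotically optimal estimator. Closing it therefore costs accuracy.

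**The loss does not require memorization.** For weak signals, gradient descent collapses only when $p/n$ exceeds a threshold close to $1/2$ (Candès & Sur, 2020; Liu et al., 2022). Train-calibrated models already lose essentially all their skill at $p/n=\gamma^2/4$. At that point the optimal model still halves the error of the constant prediction.

**Where the transition comes from.** When $p\gg n$, the training margins $M_i=y_ih_i$ can be chosen freely. To leading order, the skill is proportional to the average of $\beta^2M_i-M_i^2/4$. The best choice gives every example the margin $2\beta^2$. Calibration forces the average of $M_i$ to be at most half the average of $M_i^2$. The leading term can then be positive only if $\beta^2>1/2$.

For $\beta^2\le 1/2$, a smaller term remains. The estimator that extracts it deliberately misclassifies the examples whose outcomes are best predicted by the rest of the data.

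## 5. Consequences for Calibrated Probability Estimation

Sort the training predictions into $B\ge2$ bins of equal size, and let $p^i_{\rm emp}$ be the mean outcome in the bin of example $i$. Consider the variant of CaPE that puts weight $\lambda\in[0,1]$ on the calibration loss and $1-\lambda$ on the cross-entropy. The targets $p^i_{\rm emp}$ are held fixed when differentiating, so the gradient is
$$F(\theta)=\frac1n\sum_{i=1}^n\big(\sigma(h_i)-(1-\lambda)o_i-\lambda p^i_{\rm emp}\big)x_i .$$

Corollary A.4 covers any estimator at which this gradient tends to zero. If $B\to\infty$, it obeys the lower bounds in parts 2 and 3 of Theorem 4.1. If $B$ is fixed and $\beta^2<1/2$, then as $\kappa\to\infty$ it retains at most a fraction
$$\frac{4\lambda^2}{(1-2\beta^2)B}$$
of the attainable skill. For $\gamma=1$, $\lambda=1/2$ and $B=15$, this is about 10%.

These statements concern equilibria. They do not assert that CaPE converges, and they do not rule out gains from stopping it early on validation data.

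## 6. Related Work

**Calibration during training.** Besides CaPE, training objectives with a calibration term include the kernel penalty of Kumar et al. (2018) and the recalibration penalty of Tricella (2026). The latter is analyzed in fixed dimension, where it is asymptotically no more efficient than maximum likelihood. Carrell et al. (2022) and Morosini et al. (2026) study the gap between training and test calibration empirically, and Futami & Fujisawa (2024) bound it from above. We know of no earlier lower bound on the risk of all train-calibrated estimators.

**Overconfidence in high dimensions.** Bai et al. (2021), Clarté et al. (2022) and Berta et al. (2025) analyze the test calibration of particular estimators. The need to shrink a maximum-likelihood fit is classical (Copas, 1983). For that one estimator, the threshold $\tau=1$ is the familiar point at which variance equals signal. Part 2 of Theorem 4.1 shows that no other train-calibrated estimator moves this threshold.

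**Optimal risk under a constraint.** The closest formulation is that of Cheng et al. (2022), who compute the optimal risk in linear regression under a constraint on the training error; see also Ghosh & Belkin (2022) and Cheng & Barber (2026). Calibration is a different kind of constraint, since it admits both the constant model and models that memorize. The doubling of squared error by posterior sampling is well known. Blau & Michaeli (2018) use it in the same way to bound the cost of perfect perceptual quality.

**Techniques.** Lemma A.10 is an instance of the cavity method (Mézard, 1989; Talagrand, 2011), and its conclusion is familiar from the theory of Bayes-optimal generalized linear models (Barbier et al., 2019). The integration by parts in Lemma A.6(a) also underlies the score attack of Cai et al. (2023). Our balanced laws are the symmetric densities of coding theory (Richardson & Urbanke, 2008).

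## 7. Conclusion

In the logistic model, agreement with training frequencies is incompatible with optimal probability estimation. It can double the error and remove all predictive skill. An accurate model should look underconfident on the data used to fit it, so calibration targets are better computed on other data.

The exact values here are obtained by letting $n\to\infty$ and then $\gamma\to0$ or $\kappa\to\infty$. For general $(\kappa,\gamma)$ we prove only that the price lies in $(1,2]$. The upper bound holds for any model class that contains the truth. The lower bounds use linearity of the logits, and some restriction is necessary, because an arbitrary function can be changed at the training points for free. Whether they extend to trained deep networks is open.

## A. Precise Statements and Proofs

We write $\mathbb E_n$ for the average over the training examples, and $\|a\|_n^2=\mathbb E_n[a^2]$. Let $\tilde x_i=y_ix_i$ be the rows of a matrix $\tilde X$. The margins of $\theta$ are $M_i=\langle\theta,\tilde x_i\rangle$. Define
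$$U(\theta)=\mathbb E_n[h\,(o-\sigma(h))]=\mathbb E_n[M\sigma(-M)].$$
This is the rate at which scaling up $\theta$ decreases the training cross-entropy. Since $1-T(t)=2\sigma(-t)$,
$$\mathbb E_n[M]=\mathbb E_n[M\,T(M)]+2U(\theta).\tag{1}$$
We say that an estimator satisfies $(U_\delta)$ if
$$U(\hat\theta)\le\delta\|M\|_n+o_P(1)\|\hat\theta\| .$$
Here and below, $o_P(1)$ refers to $n\to\infty$ with $\kappa$ and $\gamma$ fixed. A bound $O(\cdot)$ on a random quantity holds with probability tending to one. Train-calibrated estimators satisfy $(U_0)$, by Lemma A.8.

**Theorem A.1.** *For all $\kappa,\gamma\in(0,\infty)$, we have $R_{\rm opt}<R_{\rm cal}\le2R_{\rm opt}$.*

**Theorem A.2.** *Fix $\tau>0$ and let $\kappa=\tau\gamma^2/4$. As $\gamma\to0$,*
$$\frac{R_{\rm opt}}{R_0}\to\frac{\tau}{1+\tau},\qquad\frac{R_{\rm cal}}{R_0}\to\min\{\tau,1\}.$$
*In particular, $\sup_{\kappa,\gamma}R_{\rm cal}/R_{\rm opt}=2$.*

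**Theorem A.3.** *Fix $\gamma>0$. As $\kappa\to\infty$, we have $R_0-R_{\rm opt}\sim\beta^4/(4\kappa)$ and*
$$\mathcal E\sim\begin{cases}\dfrac{\beta^4}{1-2\beta^2}\,\kappa^{-1}&\text{if }\beta^2<1/2,\\[2ex]\dfrac{3^{4/3}}{4}\,\mathbb E|G|^{4/3}\,\kappa^{-2/3}&\text{if }\beta^2=1/2,\\[2ex]\displaystyle\max_{t\ge0}\frac{4\beta^2t\,T(t)-t^2}{4\beta^4}&\text{if }\beta^2>1/2.\end{cases}$$

The last expression increases with $\beta^2$, because $\beta^2T(t)\le t/2$. Its value at $\beta^2=2/\pi$ is approximately $0.125$.

**Corollary A.4.** *Theorems A.2 and A.3 remain true if $R_{\rm cal}$ is the infimum over all estimators satisfying $(U_0)$. Suppose moreover that $\|F(\hat\theta)\|\to0$ in probability, with $F$ as in Section 5.*

*(a) If $B\to\infty$ with $n$, then $\hat\theta$ satisfies $(U_0)$.*

*(b) If $B$ is fixed and $\beta^2<1/2$, then as $\kappa\to\infty$ the skill of $\hat\theta$ is at most*
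$$\Big(\frac{4\lambda^2}{(1-2\beta^2)B}+o(1)\Big)(R_0-R_{\rm opt}).$$

We start with the upper bound in Theorem A.1, which needs no preparation.

*Proof that $R_{\rm cal}\le2R_{\rm opt}$.* Let $\theta'$ be a draw from the posterior. Then $(\theta',\mathcal D)$ has the same law as $(\theta^*,\mathcal D)$. Given $\theta^*$ and the inputs, the residuals $o_i-\sigma(\langle\theta^*,x_i\rangle)$ are independent and centered, with variance at most $1/4$. Order them by their logits. Doob's $L^2$ inequality gives
$$\mathbb E\,\mathrm{KS}(\theta')=\mathbb E\,\mathrm{KS}(\theta^*)\le n^{-1/2}.$$
Given $\mathcal D$ and a fresh input $x$, the predictions of $\theta'$ and $\theta^*$ are independent and identically distributed. Hence, for every estimator $\hat\theta$,
$$\mathbb E\,\mathrm{MSE}(\theta')=2\,\mathbb E\,\mathrm{Var}\big(\sigma(\langle\theta^*,x\rangle)\mid\mathcal D,x\big)\le2\,\mathbb E\,\mathrm{MSE}(\hat\theta).\qquad\square$$

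### A.1. Preliminaries

We use three standard facts.

- **(F1)** The largest and smallest of the $\min(n,p)$ singular values of a standard Gaussian $n\times p$ matrix, divided by $\sqrt n$, converge in probability to $1+\sqrt\kappa$ and $|1-\sqrt\kappa|$ (see Davidson & Szarek, 2001). This applies to $\tilde X$, since changing the signs of rows preserves singular values.
- **(F2)** A density $e^{-H}$ with $\nabla^2H\succeq cI$ has covariance at most $I/c$. Convolutions of log-concave functions are log-concave (Brascamp & Lieb, 1976).
- **(F3)** If $Z,Z'$ are jointly Gaussian with correlation $\rho$, then any square-integrable functions of $Z$ and of $Z'$ have correlation at most $|\rho|$ (Gebelein's inequality).

Given $\theta^*$, the vectors $\tilde x_i$ are independent, with density $2\sigma(\langle\theta^*,x\rangle)$ relative to $\mathcal N(0,I_p)$. The $y_i$ are fair signs independent of $(\theta^*,\tilde X)$. The posterior depends only on $\tilde X$ and is proportional to $e^{-H}$, where
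$$H(\theta)=\frac{p\|\theta\|^2}{2\gamma^2}-\sum_i\log\sigma(\langle\theta,\tilde x_i\rangle).$$
By (F2),
$$\mathrm{Cov}(\theta^*\mid\mathcal D)\preceq(\gamma^2/p)I_p.\tag{2}$$
Define
$$b=\mathbb E[\theta^*\mid\mathcal D],\qquad g_i=\mathbb E[\sigma(-\langle\theta^*,\tilde x_i\rangle)\mid\mathcal D],\qquad u=\frac1n\sum_i\tilde x_i,\qquad\zeta_i=\frac{\langle\theta^*,\tilde x_i\rangle}{\|\theta^*\|}.$$
Let $\varphi$ be the standard Gaussian density. Let $\zeta$ have density $2\sigma(\gamma t)\varphi(t)$ and be independent of $G$. Note that $\mathbb E\zeta=\beta$.

**Lemma A.5.** *In probability, $\|u\|^2\to\beta^2+\kappa$ and $\langle u,\theta^*\rangle\to\gamma\beta$. The empirical law of $(\zeta_i,\langle u,\tilde x_i\rangle)$ converges in probability, together with its second moments, to the law of $(\zeta,\ \beta\zeta+\kappa+\sqrt\kappa\,G)$.*

*Proof.* Condition on $\theta^*$ and write $\tilde x_i=\zeta_i\theta^*/\|\theta^*\|+\xi_i$. The $\xi_i$ are standard Gaussians on the orthogonal complement of $\theta^*$, independent of the $\zeta_i$. Their mean $\bar\xi$ is independent of $(\xi_i-\bar\xi)_i$. So we can write
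$$\langle u,\tilde x_i\rangle=\bar\zeta\zeta_i+\|\bar\xi\|^2+\|\bar\xi\|(G_i-\bar G),$$
with independent standard Gaussians $G_i$ that are independent of $\bar\xi$ and the $\zeta_i$. All claims follow from the law of large numbers, since $\bar\zeta\to\beta$ and $\|\bar\xi\|^2\to\kappa$. $\square$

**Lemma A.6.** *(a) For every $\theta$, $\langle\theta,b\rangle=(\gamma^2n/p)\,\mathbb E_n[Mg]$.*

*(b) We have $\langle u,b\rangle\to\gamma\beta$ in probability, and*
$$\frac{\gamma^2\beta^2}{\beta^2+\kappa}-o_P(1)\le\|b\|^2\le\frac{\gamma^4}{\gamma^2+4\kappa}+o_P(1).\tag{3}$$

*Proof.* (a) The identity $\mathbb E[\nabla H(\theta^*)\mid\mathcal D]=0$ reads $b=(\gamma^2/p)\sum_ig_i\tilde x_i$.

(b) By (2), $\langle u,\theta^*-b\rangle\to0$. Lemma A.5 and Cauchy–Schwarz give the first claim and the lower bound. For the upper bound, integrate by parts twice under the posterior:
$$p=\mathbb E[\langle\theta^*-b,\nabla H\rangle\mid\mathcal D],\qquad\mathbb E[\|\nabla H\|^2\mid\mathcal D]=\mathbb E[\Delta H\mid\mathcal D]\le\frac{p^2}{\gamma^2}+\frac{\|\tilde X\|_F^2}{4}.$$
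By Cauchy–Schwarz, the posterior covariance has trace at least $(\gamma^{-2}+(4\kappa)^{-1})^{-1}-o_P(1)$. Subtract this from $\mathbb E[\|\theta^*\|^2\mid\mathcal D]=\gamma^2+o_P(1)$. $\square$

Next we reduce the risk to two numbers. For standard Gaussians $Z,Z'$ with correlation $\rho$, let
$$\Gamma(r,\rho)=2\,\mathbb E[T(rZ')T(\gamma Z)]-\mathbb E\,T(rZ')^2 .$$
This function is continuous on the compact set $[0,\infty]\times[-1,1]$. For an estimator, put
$$r=\|\hat\theta\|,\qquad m=\langle\hat\theta,b\rangle,\qquad\Gamma=\Gamma\big(r,m/(\gamma r)\big).$$
We set $\Gamma=0$ if $r=0$. We also set $\Gamma=0$ on the event $\|b\|>\gamma$, which has vanishing probability by (3) and is ignored below.

**Lemma A.7.** *For every estimator, $\mathbb E\,\mathrm{MSE}(\hat\theta)=R_0-\frac14\mathbb E\Gamma+o(1)$. There is an absolute constant $C$ such that:*

*(a) $|\Gamma-(\beta/\gamma)m+r^2/4|\le Cr^3$;*

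*(b) if $\Gamma>0$ and $\|b\|\le1/2$, then $r\le C\|b\|$.*

*Proof.* The MSE is a continuous function of $r\in[0,\infty]$, $\|\theta^*\|\in[0,\infty]$ and the cosine of the angle between $\hat\theta$ and $\theta^*$. By (2), this cosine is $m/(\gamma r)+o_P(1)$. This gives the first claim.

For (a), use $\mathbb E[Z'T(\gamma Z)]=\rho\beta$, together with $|T(t)-t/2|\le C|t|^3$ and $|T(t)^2-t^2/4|\le C|t|^3$.

For (b), $\Gamma>0$ and (F3) imply
$$\|T(rZ')\|_{L^2}<2|\rho|\,\|T(\gamma Z)\|_{L^2}\le\gamma|\rho|\le\|b\| .$$
The left side is at least $\mathbb E\,T(r|Z'|)$, a concave function of $r$ that increases from 0 to 1. It is therefore at least a constant times $r$ as long as it is at most $1/2$. $\square$

The next two lemmas give a necessary and a sufficient condition for calibration.

**Lemma A.8.** *For every $\theta$, $|U(\theta)|\le\sqrt{12\,\mathrm{KS}(\theta)}\,\|M\|_n$. Hence train-calibrated estimators satisfy $(U_0)$.*

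*Proof.* We have
$$U=\int_0^\infty\mathbb E_n\big[(o-\sigma(h))(\mathbf 1\{h>t\}-\mathbf 1\{h<-t\})\big]\,dt .$$
The integrand is at most $\min\{3\,\mathrm{KS},\|M\|_n^2/t^2\}$ in absolute value, and integrating gives the bound. By (F1), $\|M\|_n=O(\|\theta\|)$. $\square$

Call a law $\pi$ on $\mathbb R$ *balanced* if the measure $e^{-t/2}\pi(dt)$ is symmetric. Equivalently, given $|M|$, a variable $M\sim\pi$ equals $-|M|$ with probability $\sigma(-|M|)$ whenever $|M|>0$. The law of $\gamma\zeta$ is balanced, as is $\mathcal N(s/2,s)$ for every $s>0$. Convolutions of balanced laws are balanced.

**Lemma A.9.** *Suppose that $\hat\theta$ depends on the data only through $\tilde X$, and that the empirical law of its margins converges weakly in probability to a balanced law $\pi$. Suppose also that $\pi$ has no atoms, or that the margins lie in a fixed finite set. Then $\hat\theta$ is train-calibrated.*

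*Proof.* The signs $y_i$ are independent of the margins, and $h_i=y_iM_i$. So the empirical law of $(o_i,h_i)$ converges to a law under which $\mathbb E[o\mid h]=\sigma(h)$. The monotone functions $t\mapsto\mathbb E_n[o\,\mathbf 1\{h\le t\}]$ and $t\mapsto\mathbb E_n[\sigma(h)\mathbf 1\{h\le t\}]$ thus have the same limit. Under either hypothesis the convergence is uniform in $t$. $\square$

### A.2. Weak Signals

*Proof of Theorem A.2.* Constants may depend on $\tau$. We have $\beta=\gamma/2+O(\gamma^3)$ and $4R_0=\gamma^2/4+O(\gamma^4)$. Both bounds in (3) equal $\gamma^2/(1+\tau)+O(\gamma^4)$. The lower one is the limiting squared norm of the projection of $b$ onto $u$. Therefore
$$\|b\|^2=\frac{\gamma^2}{1+\tau}+O(\gamma^4),\qquad\Big\|b-\frac{2u}{1+\tau}\Big\|=O(\gamma^2).\tag{4}$$
By Lemma A.7, $\Gamma>0$ forces $r=O(\gamma)$. Whenever $r=O(\gamma)$,
$$\frac{\Gamma}{4R_0}=\frac{2m-r^2}{\gamma^2}+O(\gamma).\tag{5}$$
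Since $2m-r^2\le\|b\|^2$, with equality at $\hat\theta=b$, the claim for $R_{\rm opt}$ follows.

*Lower bound on $R_{\rm cal}$.* Let $\hat\theta$ satisfy $(U_0)$, and work on the event $\Gamma>0$. By (1), the inequality $tT(t)\le t^2/2$ and (F1),
$$\langle\hat\theta,u\rangle=\mathbb E_n[M]\le\tfrac12\|M\|_n^2+o_P(1)\le\tfrac12r^2+O(\gamma^3).$$
With (4), this gives
$$m\le\min\Big\{\frac{r^2}{1+\tau},\ \frac{\gamma r}{\sqrt{1+\tau}}\Big\}+O(\gamma^3).$$
If $\tau\ge1$, the first bound gives $2m-r^2\le O(\gamma^3)$. If $\tau<1$, use the first bound for $r\le\gamma\sqrt{1+\tau}$ and the second for larger $r$. The resulting bound on $2m-r^2$ increases up to that point and decreases afterwards. Its maximum is $(1-\tau)\gamma^2+O(\gamma^3)$. In both cases, (5) yields $R_{\rm cal}/R_0\ge\min\{\tau,1\}-O(\gamma)$.

*Upper bound on $R_{\rm cal}$.* The estimator $\hat\theta=0$ is train-calibrated, which settles $\tau\ge1$. For $\tau<1$, let $\theta'$ be a posterior draw and set
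$$\hat\theta=2u+(1-2\beta/\gamma)\,\theta'.$$
Replacing $\theta'$ by $\theta^*$ does not change the law of the margins. By Lemma A.5, their empirical law converges to that of
$$2(\beta\zeta+\kappa+\sqrt\kappa\,G)+(\gamma-2\beta)\zeta=\gamma\zeta+(2\kappa+2\sqrt\kappa\,G).$$
This is a convolution of two balanced laws, so $\hat\theta$ is train-calibrated by Lemma A.9. Moreover $\|\hat\theta-2u\|=O(\gamma^3)$. Hence $m=\gamma^2+O(\gamma^4)$ and $r^2=(1+\tau)\gamma^2+O(\gamma^4)$. By (5), the risk is $(\tau+O(\gamma))R_0$. $\square$

### A.3. The Training Margins of the Posterior Mean

For $V>0$, define $P_V(\omega)=\mathbb E\,\sigma(\omega+\sqrt VZ)$ and $\psi_V=P_V'/P_V$.

**Lemma A.10.** *Every subsequence has a further subsequence along which*
$$\big(g_1,\ \langle b,\tilde x_1\rangle\big)\ \to\ \big(\psi_V(\Omega),\ \Omega+V\psi_V(\Omega)\big)\quad\text{in law}.$$
*Here $V=\gamma^2-Q$, where $Q$ is a random variable lying between the two deterministic bounds in (3). Given $Q$, the variable $\Omega$ has density $2P_V$ relative to $\mathcal N(0,Q)$.*

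*Proof.* Let $\mathbb E_-$ denote expectation over $\theta$ under the posterior given examples $2,\dots,n$. Let $b_-$ be its mean, and set $q=\|b_-\|^2$ and $v=(\gamma^2-q)_+$. Two independent draws $\theta^1,\theta^2$ from this posterior each have the prior as marginal law, so $\|\theta^j\|^2\to\gamma^2$. By (2), the inner products $\langle\theta^1,\theta^2\rangle$ and $\langle\theta^j,b_-\rangle$ equal $q+o_P(1)$.

Let $x\sim\mathcal N(0,I_p)$ be independent, and put $\omega=\langle b_-,x\rangle$. Conditionally on everything but $x$, the vector $(\omega,\langle\theta^1,x\rangle,\langle\theta^2,x\rangle)$ is centered Gaussian. Its covariance is within $o_P(1)$ of that of $(\omega,\omega+\sqrt vZ_1,\omega+\sqrt vZ_2)$, with $Z_1,Z_2$ independent standard Gaussians.

For a Lipschitz function $f$, let $\bar f(\omega)=\mathbb E_Zf(\omega+\sqrt vZ)$. All moments involved are bounded, so
$$\mathbb E\big(\mathbb E_-f(\langle\theta,x\rangle)-\bar f(\omega)\big)^2=\mathbb E\prod_{j=1}^2\big(f(\langle\theta^j,x\rangle)-\bar f(\omega)\big)\to0.\tag{6}$$

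Given the other examples, $\tilde x_1$ has density $2\,\mathbb E_-\sigma(\langle\theta,x\rangle)\le2$ relative to $\mathcal N(0,I_p)$. Hence the left side of (6) also tends to zero when $x=\tilde x_1$. By (6), this density is $2P_v(\omega)+o(1)$ in $L^1$. So $(q,\langle b_-,\tilde x_1\rangle)\to(Q,\Omega)$ along any subsequence on which $q$ converges in law. The range of $Q$ comes from (3), applied to $n-1$ examples.

Finally, with $t=\langle\theta,\tilde x_1\rangle$, Bayes' rule gives
$$g_1=\frac{\mathbb E_-\sigma'(t)}{\mathbb E_-\sigma(t)},\qquad\langle b,\tilde x_1\rangle=\frac{\mathbb E_-[t\sigma(t)]}{\mathbb E_-\sigma(t)}.$$
Apply (6) to $\sigma(t)$, $\sigma'(t)$ and $t\sigma(t)$. The corresponding functions $\bar f$ are $P_v$, $P_v'$ and $\omega P_v+vP_v'$. $\square$

**Lemma A.11.** *The limit $M^b=\Omega+V\psi_V(\Omega)$ has no atom at zero, and*
$$\mathbb E\big[\operatorname{sign}M^b-T(|M^b|)\big]>0.$$

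*Proof.* Write $\sigma(t)=e^{t/2}/(2\cosh(t/2))$ and complete the square:
$$P_V(\omega)=e^{\omega/2+V/8}K(\omega+V/2),\qquad K(s)=\mathbb E\frac{1}{2\cosh((s+\sqrt VZ)/2)}.$$
The function $K$ is even, and log-concave by (F2). Let $S=\Omega+V/2$. Since $Q+V=\gamma^2$, the density of $S$ given $Q$ is $e^{\gamma^2s/(2Q)}$ times an even function. Therefore
$$\mathbb E\big[\operatorname{sign}S\ \big|\ Q,|S|\big]=T(\gamma^2|S|/Q).$$

We have $M^b=k(S)$, where $k(s)=s+V(\log K)'(s)$. The map $k$ is odd, and $k(s)\le s$ for $s\ge0$. Also, $k(\omega+V/2)$ is the mean of $\mathcal N(\omega,V)$ reweighted by $\sigma$. Its derivative is the variance of that law divided by $V$, so $k$ is strictly increasing. Hence $\operatorname{sign}M^b=\operatorname{sign}S$ and $0<|M^b|\le|S|$ almost surely. Because $Q<\gamma^2$,
$$\mathbb E\big[\operatorname{sign}M^b-T(|M^b|)\big]\ge\mathbb E\big[T(\gamma^2|S|/Q)-T(|S|)\big]>0.\qquad\square$$

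*Proof that $R_{\rm opt}<R_{\rm cal}$.* Suppose otherwise. A diagonal argument gives a subsequence and an estimator along which $\mathbb E\,\mathrm{KS}(\hat\theta)\to0$, and $\mathbb E\,\mathrm{MSE}(\hat\theta)$ is within $o(1)$ of its infimum at sample size $n$. We may assume that Lemma A.10 holds along it.

We first locate $\hat\theta$. Fix $\rho_0\in(0,1)$ and maximize $\Gamma(r,\rho)$ over $r\in[0,\infty]$ and $|\rho|\le\rho_0$. The maximum is positive by Lemma A.7(a), so maximizers have $r>0$. For such $r$, Gaussian interpolation shows that $\Gamma$ is strictly increasing in $\rho$, since $T$ is increasing. So maximizers have $\rho=\rho_0$. With $v=\gamma^2(1-\rho_0^2)$, conditioning on $Z'$ gives
$$\Gamma(r,\rho_0)=\text{const}-4\,\mathbb E\big(\sigma(rZ')-P_v(\gamma\rho_0Z')\big)^2 .$$
For $\omega>0$ we have $P_v(\omega)\le\sigma(\omega)$, because
$$T(\omega+t)+T(\omega-t)=\frac{2\sinh\omega}{\cosh\omega+\cosh t}\le2T(\omega).$$
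The reverse inequality holds for $\omega<0$ by symmetry. So $\Gamma(r,\rho_0)$ is strictly decreasing for $r\ge\gamma\rho_0$, and every maximizer has $0<r\le\gamma\rho_0$.

Apply this with $\rho_0=\|b\|/\gamma$. By (3), $\rho_0$ lies in a fixed compact subset of $(0,1)$ with probability tending to one. The maximum is attained by a multiple of $b$, so by Lemma A.7 our estimator comes within $o_P(1)$ of it. By compactness,
$$\|\hat\theta-ab\|=o_P(1)$$
for some random $a\in[a_0,1]$, where $a_0>0$ is a constant.

Now consider
$$J(\theta)=\mathbb E_n[\operatorname{sign}(h)(o-\sigma(h))]=\tfrac12\mathbb E_n[\operatorname{sign}M-T(|M|)].$$
By (F1), the margins of $\hat\theta$ and of $ab$ differ by $o_P(1)$ in $\|\cdot\|_n$. Since $M^b$ has no atom at zero, their signs differ on a vanishing fraction of the examples. As $a\le1$, we get $J(\hat\theta)\ge J(b)-o_P(1)$. Exchangeability and Lemma A.11 now give $\liminf\mathbb EJ(\hat\theta)>0$. This contradicts $|J|\le3\,\mathrm{KS}$, and completes the proof of Theorem A.1. $\square$

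### A.4. Strong Overparametrization

In this section constants may depend on $\gamma$, and $o(1)$ refers to $\kappa\to\infty$. We write $\eta=C\kappa^{-1/2}$ for a sufficiently large $C$. By (3), $\|b\|^2=O(1/\kappa)$ and $Q\le C/\kappa$. Define
$$f_i=|\gamma\beta g_i-\beta^2|,\qquad f=|\gamma\beta\psi_V(\Omega)-\beta^2| .$$
These variables are bounded by a constant.

**Lemma A.12.** *Uniformly over the limits in Lemma A.10, for $1\le s\le2$,*
$$\|f\|_{L^s}\le(1+o(1))\,\beta^4\kappa^{-1/2}\|G\|_{L^s}.$$
*Moreover, $\limsup_n\mathbb E\|b\|^2\le(1+o(1))\gamma^2\beta^2/\kappa$.*

*Proof.* We have $\psi_V(0)=2\,\mathbb E\sigma'(\sqrt VZ)=\beta/\gamma+O(Q)$. Since $P_V''(0)=0$, we also have $\psi_V'(0)=-\psi_V(0)^2$. The derivative $\psi_V''$ is uniformly bounded, because $|\sigma^{(j)}|\le\sigma$ for $j\le3$. Therefore
$$f=(\beta^3/\gamma)|\Omega|+O(\Omega^2+Q).$$
Since $P_V(\omega)+P_V(-\omega)=1$, the law of $|\Omega|$ given $Q$ is that of $\sqrt Q|G|$. Jensen's inequality gives
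$$\|f\|_{L^s}\le(\beta^3/\gamma)\sqrt{\mathbb EQ}\,\|G\|_{L^s}+C/\kappa.\tag{7}$$
In particular, $\|f\|_{L^2}\le C\kappa^{-1/2}$.

Let $z_1=\langle\theta^*,\tilde x_1\rangle$, so that $\mathbb Ez_1\to\gamma\beta$ and $\mathbb Ez_1^2=\gamma^2$. By Lemma A.6(a), $\mathbb E\|b\|^2=\mathbb E\langle\theta^*,b\rangle=(\gamma^2n/p)\,\mathbb E[g_1z_1]$. Split $g_1=\beta/\gamma+(g_1-\beta/\gamma)$ and use Cauchy–Schwarz. Along the subsequence,
$$\limsup\mathbb E\|b\|^2\le\frac{\gamma^2}{\kappa}\Big(\beta^2+\frac{\|f\|_{L^2}}{\beta}\Big)=(1+o(1))\frac{\gamma^2\beta^2}{\kappa}.$$
This proves the second claim. Since $\mathbb E\|b_-\|^2\le\mathbb E\|b\|^2$, the same bound holds for $\mathbb EQ$. Substitute it into (7). $\square$

*Proof of Theorem A.3.* By Lemma A.7, on the event $\Gamma>0$ we have $r=O(\kappa^{-1/2})$ and
$$\Gamma\le(\beta/\gamma)m-(1-\eta)r^2/4.\tag{8}$$

*Step 1: the unconstrained optimum.* Since $m\le r\|b\|$, the right side of (8) is at most $\beta^2\|b\|^2/(\gamma^2(1-\eta))$. By Lemma A.12, $\limsup_n\mathbb E\Gamma\le(1+o(1))\beta^4/\kappa$. The estimator $(2\beta^2/\kappa)u$ attains this, by Lemmas A.5–A.7. Hence $R_0-R_{\rm opt}\sim\beta^4/(4\kappa)$. It remains to find the best limiting value of $\kappa\,\mathbb E\Gamma$ under the constraint, and to divide it by $\beta^4$.

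*Step 2: upper bound on the skill.* Suppose that $(U_\delta)$ holds. In (8), rewrite $m$ by Lemma A.6(a), and use $r^2\ge\|M\|_n^2/(1+\sqrt\kappa)^2-o_P(1)$. Then use $\gamma\beta M_ig_i\le\beta^2M_i+f_i|M_i|$ and (1). On the event $\Gamma>0$ we obtain
$$\kappa\Gamma\le\frac1n\sum_i\Big[\beta^2M_iT(M_i)-\frac{1-\eta}{4}M_i^2+f_i|M_i|\Big]+2\beta^2\delta\|M\|_n+o_P(1).\tag{9}$$
Take $\delta=0$ and define
$$\Phi(x)=\max_{t\ge0}\Big\{\beta^2tT(t)-\frac{1-\eta}{4}t^2+xt\Big\}.$$
Then $\kappa\Gamma\le\frac1n\sum_i\Phi(f_i)+o_P(1)$. This also holds when $\Gamma\le0$, because $\Phi\ge0$. The $f_i$ are bounded and exchangeable, so for one of the limits in Lemma A.10,
$$\limsup_n\kappa\,\mathbb E\Gamma\le\mathbb E\Phi(f).$$
We bound the right side by Lemma A.12.

- If $\beta^2<1/2$, then $tT(t)\le t^2/2$ gives $\Phi(f)\le f^2/(1-2\beta^2-\eta)$. So
$$\mathbb E\Phi(f)\le(1+o(1))\frac{\beta^8}{(1-2\beta^2)\kappa}.\tag{10}$$

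- If $\beta^2=1/2$, fix $\varepsilon\in(0,1/2)$. There are $t_0,c>0$ such that $t^2/4-tT(t)/2$ is at least $(1-\varepsilon)t^4/48$ on $[0,t_0]$, and at least $ct^2$ beyond $t_0$. Also $\eta t^2/4\le\varepsilon t^4/48+\eta^2/\varepsilon$. Maximizing over each range gives, for large $\kappa$,
$$\Phi(f)\le\frac34\Big(\frac{12}{1-2\varepsilon}\Big)^{1/3}f^{4/3}+\frac{\eta^2}{\varepsilon}+\frac{f^2}{2c}.$$
The last two terms have expectation $O(1/\kappa)$. Since $\varepsilon$ is arbitrary,
$$\mathbb E\Phi(f)\le(1+o(1))\frac{3^{4/3}}{16}\,\mathbb E|G|^{4/3}\,\kappa^{-2/3}.\tag{11}$$

- If $\beta^2>1/2$, bounded convergence gives
$$\mathbb E\Phi(f)\to\max_{t\ge0}\{\beta^2tT(t)-t^2/4\}>0.\tag{12}$$

*Step 3: a train-calibrated estimator.* We prescribe balanced margins and interpolate them. Put $\nu=\beta/\sqrt\kappa$ and
$$W_i=(\langle u,\tilde x_i\rangle-\kappa)/\sqrt\kappa .$$
By Lemma A.5, the empirical law of $(\zeta_i,W_i)$ converges to that of $(\zeta,W)$, where $W=G+\nu\zeta$. Let $\varphi_\nu$ be the density of $W$, and set $\varrho(w)=\varphi_\nu(-w)/\varphi_\nu(w)$. For $w>0$ we have $\varrho(w)\le1$, because the density of $\zeta$ is larger at $t>0$ than at $-t$. As $\nu\to0$, $\varphi_\nu(w)=\varphi(w)(1+\nu\beta w+O(\nu^2))$ for each $w$. Hence
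$$(1-\varrho(w))/\nu\to2\beta w.\tag{13}$$

Take $\alpha\in\{0,1/3,1\}$ and a bounded $a=a(\kappa)>0$, and let $A_i=a|W_i|^\alpha$. Independently for each $i$, set $M_i=-A_i$ with probability
$$\mathbf 1\{W_i>0\}\,\sigma(-A_i)\,(1+\varrho(W_i))\le1,$$
and $M_i=A_i$ otherwise. Let $(A,M)$ be obtained from $W$ by the same rule. Given $|W|$, the event $W>0$ has probability $1/(1+\varrho(|W|))$. So $M=-A$ has conditional probability $\sigma(-A)$, and the law of $M$ is balanced.

For $\kappa>1$, the vector
$$\hat\theta=\tilde X^\top(\tilde X\tilde X^\top)^{-1}(M_1,\dots,M_n)^\top$$
has margins $M_i$. By (F1), with probability tending to one, $r^2\le(1+\kappa^{-1/2})\,\mathbb EA^2/(\sqrt\kappa-1)^2$. Replace $\hat\theta$ by $0$ when this fails. By Lemma A.9, $\hat\theta$ is train-calibrated.

*Step 4: its skill.* By Lemma A.6(a) and the definition of $g_i$,
$$\mathbb E\,m=\frac{\gamma^2}{p}\sum_i\mathbb E\big[\langle\hat\theta,\tilde x_i\rangle\,\sigma(-\langle\theta^*,\tilde x_i\rangle)\big]\ \longrightarrow\ \frac{\gamma^2}{\kappa}\,\mathbb E[M\sigma(-\gamma\zeta)].$$
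The bound on $r$ provides the uniform integrability needed for this limit.

The density of $\zeta$ multiplied by $\sigma(-\gamma t)$ is $2\sigma'(\gamma t)\varphi(t)$. This function is even and has integral $\beta/\gamma$. Let $\mathbb E^\circ$ denote expectation when $\zeta$ is drawn from its normalization, with the rule for $M$ unchanged. Under $\mathbb E^\circ$ the variable $W$ is symmetric, so
$$\frac\gamma\beta\,\mathbb E[M\sigma(-\gamma\zeta)]=\mathbb E^\circ M=\mathbb E^\circ\big[A\,T(A)+A\,\sigma(-A)(1-\varrho(|W|))\big].$$
Both $\mathbb EA^2$ and $\mathbb E^\circ A^2$ equal $a^2(\mathbb E|G|^{2\alpha}+O(1/\kappa))$, since $t\mapsto\mathbb E|G+t|^{2\alpha}$ is even with bounded second derivative. Lemma A.7(a) now gives
$$\liminf_n\kappa\,\mathbb E\Gamma\ge\mathbb E^\circ\Big[\beta^2A\,T(A)-\frac{1+\eta}{4}A^2\Big]+\beta^2\,\mathbb E^\circ\big[A\,\sigma(-A)(1-\varrho(|W|))\big].\tag{14}$$
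The last term is nonnegative. If $a\to0$, then by (13) and Fatou's lemma it is at least $(1-o(1))\,\beta^4\kappa^{-1/2}a\,\mathbb E|G|^{1+\alpha}$. We now choose $\alpha$ and $a$, using $T(t)\ge t/2-t^3/24$ for $t\ge0$.

- If $\beta^2<1/2$, take $\alpha=1$ and $a=2\beta^4/((1-2\beta^2)\sqrt\kappa)$. The right side of (14) is at least
$$-(1+o(1))\frac{1-2\beta^2}{4}a^2+(1-o(1))\frac{\beta^4a}{\sqrt\kappa},$$
which matches (10).

- If $\beta^2=1/2$, take $\alpha=1/3$ and $a^3=3/\sqrt\kappa$. The right side of (14) is at least
$$\mathbb E|G|^{4/3}\Big[-(1+o(1))\frac{a^4}{48}+(1-o(1))\frac{a}{4\sqrt\kappa}\Big]-C\eta a^2 .$$
Since $\eta a^2=O(\kappa^{-5/6})$, this matches (11).

- If $\beta^2>1/2$, take $\alpha=0$ and let $a$ be a maximizer in (12). Then (14) matches (12).

Dividing (10)–(12) by $\beta^4$ proves the theorem. $\square$

### A.5. Equilibria of CaPE

*Proof of Corollary A.4.* The lower bounds on the risk in Theorems A.2 and A.3 used only $(U_0)$. The estimators attaining them satisfy $(U_0)$ by Lemma A.8. This proves the first claim.

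Let $\mu_j$ and $s_j$ be the mean and standard deviation of the logits in bin $j$. Within any bin, $o$ has standard deviation at most $1/2$. Hence
$$U(\theta)+\langle\theta,F(\theta)\rangle=\lambda\,\mathbb E_n[h\,(o-p_{\rm emp})]\le\frac{\lambda}{2B}\sum_{j=1}^Bs_j .$$
For $1<j<B$, $s_j$ is at most half the range of the logits in bin $j$. These ranges add up to at most $|\mu_1|+|\mu_B|$. By Cauchy–Schwarz,
$$\sum_js_j\le s_1+s_B+\frac{|\mu_1|+|\mu_B|}{2}\le2\big(s_1^2+\mu_1^2+s_B^2+\mu_B^2\big)^{1/2}\le2\sqrt B\,\|M\|_n .$$
Thus $U(\hat\theta)\le\lambda B^{-1/2}\|M\|_n+o_P(1)\|\hat\theta\|$. Together with (F1), this proves (a).

For (b), apply (9) with $\delta=\lambda/\sqrt B$. Use $tT(t)\le t^2/2$ and Cauchy–Schwarz, and maximize over $\|M\|_n$:
$$\kappa\Gamma\le\frac{\big(2\beta^2\delta+(\frac1n\sum_if_i^2)^{1/2}\big)^2}{1-2\beta^2-\eta}+o_P(1).$$
By Lemma A.12, $\limsup_n\kappa\,\mathbb E\Gamma\le4\beta^4\delta^2/(1-2\beta^2)+o(1)$. Dividing by $\beta^4$ gives the claim. $\square$
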